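# A tight bound on dual greedy algorithms for the multi-echelon lot-sizing problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 1991 Van Hoesel, Wagelmans and Kolen solved the economic lot-sizing problem by a greedy algorithm for the dual of a linear description, and they expected the method to extend to other problems. We determine how far it extends to $L$ uncapacitated echelons in series with nonnegative, time-dependent costs. We consider deterministic algorithms that never increase a dual slack and that learn a set-up cost only when its slack becomes zero. They may use any valid inequalities with nonnegative coefficients, in any additional variables. The best worst-case ratio between the optimal cost and the dual bound of such an algorithm is exactly $L(L+1)/2$, and it is attained in $O(Ln^2)$ time for $n$ periods. Without inventory costs the best ratio lies between $(L+1)/2$ and $L$. In both cases the method can be exact only for one echelon.

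## 1. Introduction

Consider a product that passes through $L$ facilities, or *echelons*, before it meets the known demands of $n$ periods. Each echelon draws on the stock of the preceding one. It pays a set-up cost in every period in which it produces, together with linear production and inventory costs. There are no capacities and no backlogging. The *multi-echelon lot-sizing problem* asks for a cheapest production plan. For $L=1$ it is the economic lot-sizing problem, and for every $L$ it can be solved in polynomial time by the dynamic programming algorithm of Zangwill (1969).

For $L=1$, Barany et al. (1984) described the convex hull of the feasible solutions by the $(S,m)$-inequalities. Van Hoesel et al. (1991) solved the dual of this description greedily. Their algorithm selects an inequality by looking at which dual slacks are zero, raises its multiplier until another slack vanishes, and repeats. The resulting dual solution is optimal, which proves again that the description is complete. They expressed the belief that proofs of this kind could be found for other problems.

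Several later results support that belief. Van Hoesel et al. (1994) treated start-up costs. Levi et al. (2006) gave primal-dual algorithms that are exact for one echelon, also with backlogging, and that are within a factor 2 for assembly systems with time-independent set-up costs. Carnes and Shmoys (2015) obtained a factor 2 for one capacitated echelon. General conditions under which greedy dual algorithms perform well were given by Bertsimas and Teo (1998) and Peis et al. (2017). Less is known about limits that hold for every choice of inequalities. The closest work is that of Borodin et al. (2011), who proved lower bounds for set cover, Steiner tree and interval scheduling in a different model of primal-dual algorithms. We know of no such bound for multi-echelon lot-sizing.

In Section 2 we define *dual greedy algorithms*. They are deterministic, they never increase a slack, and they see the set-up costs only through the slacks that become zero. Their choice of valid inequalities with nonnegative coefficients, their additional variables and their running time are unrestricted.

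In Section 3 we give such an algorithm whose dual bound is within a factor $L(L+1)/2$ of the optimum for all nonnegative costs. In Section 4 we prove that no dual greedy algorithm has a smaller factor. Thus the best factors for one, two, three and four echelons are 1, 3, 6 and 10. Knowing a complete linear description does not improve them.

The algorithm of Van Hoesel et al. (1991) first eliminates the inventory variables, and one might hope that this step removes the obstacle. Section 5 shows that it does not. Even if there are no inventory costs to eliminate, a factor of at least $(L+1)/2$ is lost. The algorithm of Section 3 loses at most a factor $L$ in that case.

## 2. Multi-echelon lot-sizing and dual greedy algorithms

We use a network with a source $r$ and nodes $(l,i)$ for echelons $l=1,\ldots,L$ and periods $i=1,\ldots,n$. We write $(0,i)=r$. The production arc $[l,i]$, also called a *set-up*, runs from $(l-1,i)$ to $(l,i)$. An inventory arc runs from $(l,i)$ to $(l,i+1)$ for $l\geqslant1$ and $i<n$. Let $E$ be the set of set-ups.

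Every arc $a$ has a unit cost $c_a\geqslant0$, and every $e\in E$ has a set-up cost $f_e\geqslant0$. Node $(L,t)$ has demand $d_t>0$. The problem is

$$\text{minimize}\quad \sum_a c_ax_a+\sum_{e\in E}f_ey_e$$

$$\text{subject to}\quad x\geqslant 0\text{ is a flow from } r \text{ that delivers } d_t \text{ to } (L,t),\quad t=1,\ldots,n,$$

$$x_e>0\Longrightarrow y_e=1,\qquad y_e\in\{0,1\},\quad e\in E.$$

A feasible solution $\pi=(x,y)$ is called a *plan*, and the optimal value is denoted by $z^*$.

A *route* for period $t$ is a path from $r$ to $(L,t)$. For fixed $y$ it is optimal to send all demands along a shortest path tree of the available arcs. Hence there is an optimal plan with one route per period, such that every node is entered by at most one arc of these routes. This is the *zero-inventory property* (Zangwill, 1969).

We do not want to commit ourselves to a formulation. We therefore call

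$$\sum_{e\in E}\alpha_ey_e+g(\pi)\geqslant b \tag{2.1}$$

a *covering inequality* if it holds for every plan $\pi$, all $\alpha_e$ are nonnegative, and $g$ is a nonnegative function on the set of plans. For example, $g$ may be a nonnegative combination of the variables $x_a$, or of the nonnegative variables of an extended formulation.

A *dual solution* consists of finitely many covering inequalities $(\alpha^k,g^k,b^k)$ with multipliers $w_k\geqslant0$ such that

$$\sum_k w_k\alpha^k_e\leqslant f_e,\quad e\in E, \tag{2.2}$$

$$\sum_k w_kg^k(\pi)\leqslant \sum_a c_ax_a\quad\text{for every plan }\pi=(x,y). \tag{2.3}$$

Its value $B=\sum_kw_kb^k$ is at most $z^*$. In a linear formulation, (2.3) follows from the dual constraints of the variables other than $y$. The slack in (2.2) is denoted by $f_e^*$.

**Definition.** A *dual greedy algorithm* is a deterministic procedure that is given $L$, $n$, $d$, $c$ and the set $\{e\mid f_e=0\}$. It starts with the empty dual solution and performs finitely many iterations of the following form.

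(i) It selects a covering inequality $(\alpha,g,b)$ and a limit $\bar w\in[0,\infty]$, such that (2.3) is preserved for all multipliers up to $\bar w$. If $\alpha=0$, the limit must be finite.

(ii) The inequality is added with multiplier
$$w=\min\Big\{\bar w,\ \min_{e:\,\alpha_e>0}f_e^*/\alpha_e\Big\}.$$

(iii) The algorithm is told $w$ and the set $\{e\mid f_e^*=0\}$.

The algorithm has *guarantee* $\rho$ on a class of instances if its final value satisfies $z^*\leqslant\rho B$ for all instances in the class.

Once the inventory variables have been eliminated, and for nonnegative costs, Algorithm 1 of Van Hoesel et al. (1991) fits this definition. It uses $(S,m)$-inequalities, its limit is the smallest slack of a variable $x_i$ with $i\in S$, and its guarantee is 1. The definition also allows several multipliers to be raised at once, because a nonnegative combination of covering inequalities is a covering inequality.

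Some restriction on the use of $f$ is unavoidable at this level of generality. An algorithm that could read $f$ could compute $z^*$ and select the single inequality $fy+cx\geqslant z^*$.

## 3. Construction of a dual solution

Throughout the paper we write $K=L(L+1)/2$. Fix a decomposition of every plan into routes, and let $x_a^t$ be the fraction of $d_t$ that uses arc $a$. Then $cx=\sum_t\sum_a d_tc_ax_a^t$, and $x_e^t\leqslant y_e$ for $e\in E$.

Let $R$ be a set of nodes that contains $(L,t)$ but not $r$, and let $\delta^-(R)$ be the set of arcs entering $R$. If $S\subseteq\delta^-(R)$ contains all inventory arcs of $\delta^-(R)$, then

$$\sum_{a\in S}x_a^t+\sum_{e\in\delta^-(R)\setminus S}y_e\geqslant1 \tag{3.1}$$

is a covering inequality.

We raise the multipliers of these inequalities for one period at a time. This is dual ascent on the multicommodity formulation in the manner of Balakrishnan et al. (1989), with the demands taken in chronological order. The new part is its analysis. In phase $t$ the slack belonging to $x_a^t$ is denoted by $c_a^*$. For inventory arcs we put $f_a^*=0$.

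**Algorithm 1.** *Construction of the dual solution*

Step 1. $f_e^*:=f_e$, $e\in E$.

Step 2. FOR $t:=1$ TO $n$ DO (phase $t$)

- $c_a^*:=d_tc_a$ for all arcs $a$.
- Throughout the phase, let $R$ be the set of nodes from which $(L,t)$ can be reached along arcs with $c_a^*=f_a^*=0$.
- WHILE $r\notin R$ DO
  - $S:=\{a\in\delta^-(R)\mid c_a^*>0\}$;
  - add (3.1) with multiplier $w:=\min\{\min_{a\in S}c_a^*,\ \min_{e\in\delta^-(R)\setminus S}f_e^*\}$;
  - subtract $w$ from $c_a^*$ for $a\in S$, and from $f_e^*$ for $e\in\delta^-(R)\setminus S$.

An arc of $\delta^-(R)\setminus S$ has $f^*_e>0$, so it is a set-up. Every iteration makes a positive slack zero. Hence this is a dual greedy algorithm, with limit $\bar w=\min_{a\in S}c_a^*$.

Let $f^t$ be the vector of set-up slacks at the start of phase $t$, and let $f^{n+1}$ be the final vector. Let $W_t$ be the sum of the multipliers of phase $t$, so that $B=\sum_tW_t$. For a fixed phase, put $\Delta_e=f_e^t-f_e^{t+1}$. Let $D(v)$ be the distance from $v$ to $(L,t)$ for the arc lengths $d_tc_a+f_a^t$.

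**Lemma 3.1.** *We have $W_t=D(r)$. For a set-up $e$ from $u$ to $v$,*

$$\Delta_e=\max\big\{0,\ \min\{D(u),W_t\}-D(v)-d_tc_e\big\}. \tag{3.2}$$

**Proof.** Let the sum $\theta$ of the multipliers of the phase grow continuously. An arc from $u$ to $v$ belongs to $\delta^-(R)$ from the moment $v$ joins $R$ until $u$ joins $R$. During this interval its total slack $c^*+f^*$ decreases at unit rate from the length of the arc, and $c^*$ is used up first. Node $u$ joins $R$ as soon as one of its arcs into $R$ has total slack zero. The joining times therefore satisfy the shortest path recursion, and $R$ equals

$$R_\theta=\{v\mid D(v)\leqslant\theta\}.$$

Both statements follow. $\square$

By Lemma 3.1, the value $W_t$ and the new slacks are obtained from one shortest path computation in an acyclic network with $O(Ln)$ arcs. The bound $B$ can thus be computed in $O(Ln^2)$ time.

To compare $B$ with $z^*$, let $z_t$ be the minimum cost of meeting the demands of periods $t,\ldots,n$ when the set-up costs are $f^t$. Then $z_1=z^*$ and $z_{n+1}=0$. We bound $z_t-z_{t+1}$, as is usual in the local ratio technique (see Bar-Yehuda and Rawitz, 2005).

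Fix $t$. Let $T$ be the union of the routes in a solution of value $z_{t+1}$ with the zero-inventory property.

**Lemma 3.2.** *If $T$ contains $[l,i]$ and $[l,i']$ with $i<i'\leqslant t$, then $l<L$ and $T$ contains $[l+1,j]$ for some $j$ with $i\leqslant j<i'$. Consequently, $T$ contains at most $L-l+1$ set-ups of echelon $l$ in periods $1,\ldots,t$.*

**Proof.** A route through $[l,i]$ ends in a period later than $t$. It cannot enter $(l,i')$ by an inventory arc, since $T$ enters that node by $[l,i']$. So it leaves echelon $l$ in one of the periods $i,\ldots,i'-1$.

It follows that, in periods $1,\ldots,t$, echelon $L$ has at most one set-up in $T$, and every other echelon has at most one more than the next echelon. $\square$

Let $e_0$ be the earliest set-up of echelon 1 in $T$ with $\Delta_{e_0}>0$, if there is one. Let $T'$ be the set of all other set-ups $e$ in $T$ with $\Delta_e>0$.

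**Lemma 3.3.** *We have $z_t\leqslant z_{t+1}+W_t+\sum_{e\in T'}\Delta_e$.*

**Proof.** With set-up costs $f^t$, the routes in $T$ cost $z_{t+1}+\sum_{e\in T\cap E}\Delta_e$. It remains to add a route for period $t$. If $e_0$ does not exist, we add a shortest route, at cost at most $D(r)=W_t$.

Otherwise we take $e_0$, followed by a shortest path from its head $v$. The set-up cost of $e_0$ has already been counted. The additional cost is therefore at most $d_tc_{e_0}+D(v)$, which equals $W_t-\Delta_{e_0}$ by (3.2). $\square$

**Lemma 3.4.** *We have $\sum_{e\in T'}\Delta_e\leqslant(K-1)W_t$. If all inventory costs are zero, then $\sum_{e\in T'}\Delta_e\leqslant(L-1)W_t$.*

**Proof.** By (3.2), $\Delta_e\leqslant W_t$ for all $e$, and $\Delta_e=0$ for set-ups later than $t$. By Lemma 3.2, $T$ has at most $K$ set-ups in periods $1,\ldots,t$, of which at most $K-L$ are in echelons $2,\ldots,L$. If $e_0$ exists, it is not in $T'$. If it does not exist, $T'$ has no set-up of echelon 1. In both cases $|T'|\leqslant K-1$, which proves the first statement.

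Now suppose that all inventory costs are zero. The slack of $e$ decreases only while $e$ enters $R_\theta$. It suffices to show that, for $0\leqslant\theta<W_t$, at most $L-1$ set-ups of $T'$ enter $R_\theta$.

Since $D(l,i)\leqslant D(l,i+1)$, the nodes of echelon $l$ in $R_\theta$ are those of periods $1,\ldots,q_l$ for some $q_l\geqslant0$. Put $q_0=0$. For $l<L$, a shortest path from $(l,q_l)$ meets echelon $l+1$ in period $q_l$ or later. Hence $q_0\leqslant q_1\leqslant\cdots\leqslant q_L=t$, and $[l,i]$ enters $R_\theta$ if and only if $q_{l-1}<i\leqslant q_l$.

Let $k_l$ be the number of set-ups of echelon $l$ in $T$ that enter $R_\theta$. Let $n_l$ be the number of those in periods $1,\ldots,q_l$, and put $m_l=\max\{0,n_l-1\}$. Lemma 3.2 gives $m_L=0$ and $n_l\geqslant m_{l-1}+k_l$ for $l\geqslant2$. Thus $m_l\geqslant m_{l-1}+k_l-1$, and summation yields

$$m_1+k_2+\cdots+k_L\leqslant L-1.$$

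If a set-up of echelon 1 in $T'$ enters $R_\theta$, then so does the earlier set-up $e_0$. So at most $m_1$ set-ups of echelon 1 in $T'$ enter $R_\theta$, and the claim follows. $\square$

Combining Lemmas 3.3 and 3.4 and summing over $t$ gives the upper bounds.

**Theorem 3.1.** *For $L$ echelons and nonnegative costs, Algorithm 1 is a dual greedy algorithm with guarantee $L(L+1)/2$. On instances without inventory costs it has guarantee $L$. Its bound can be computed in $O(Ln^2)$ time.* $\square$

## 4. Construction of worst-case instances

We first reduce the lower bound to a combinatorial question. A *graded network* is the network of Section 2 with the following data.

- Every arc $a$ has a nonnegative integer *grade* $\gamma(a)$. Inventory arcs may also have grade $\infty$.
- Every period $t$ has a nonnegative integer grade $\gamma(t)$.
- Every set-up is either *priced* or *free*.

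An arc $a$ is *admissible* for period $t$ if $\gamma(a)\geqslant\gamma(t)$. The grade of a path is the smallest grade of its arcs. Grades play the same role as the priorities in the Steiner tree problem of Charikar et al. (2004).

A set $X$ of priced set-ups is *sufficient* if every period has an admissible route whose priced set-ups all lie in $X$. An element $e\in X$ is *essential* if $X\setminus\{e\}$ is not sufficient. Let $X^\circ$ be the set of essential elements. Every sufficient subset of $X$ contains $X^\circ$.

For an integer $N\geqslant2$ we turn a graded network into an instance by putting

$$c_a=N^{-2\gamma(a)},\qquad d_t=N^{2\gamma(t)-1}, \tag{4.1}$$

where grade $\infty$ gives $c_a=0$. Then $d_tc_a\leqslant1/N$ if $a$ is admissible for $t$, and $d_tc_a\geqslant N$ otherwise.

Bertsimas and Teo (1998) obtain guarantees by comparing the weight that an inequality gives to minimal solutions with its right-hand side. The next lemma uses this comparison in the opposite direction, for all inequalities at once.

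**Lemma 4.1.** *Consider a graded network in which the empty set is not sufficient. Let $X_1,\ldots,X_p$ be sufficient sets and let $\lambda_1,\ldots,\lambda_p>0$. Suppose that there is a random sufficient set $Y$ with*

$$\Pr(e\in Y)\leqslant\sum_{i:\,e\in X_i^\circ}\lambda_i\quad\text{for every priced set-up }e. \tag{4.2}$$

*Put $\lambda=\lambda_1+\cdots+\lambda_p$. Then no dual greedy algorithm has a guarantee smaller than $1/\lambda$ on the instances (4.1) with $N\geqslant 2$ and $f\geqslant0$.*

**Proof.** Fix $0<\varepsilon<1$ and take $N\geqslant n(n+L)/\varepsilon$. For a sufficient set $Z$, let $\pi_Z$ be a plan that sends every demand along an admissible route with priced set-ups in $Z$, and that makes only the set-ups on these routes. A route has fewer than $n+L$ arcs, so $cx\leqslant\varepsilon$ for this plan.

Run the algorithm with set-up costs $f^0$, where $f^0_e=2$ for priced and $f^0_e=0$ for free set-ups. Let each multiplier grow continuously from zero to its final value. Let $\varphi_e$ be the current left-hand side of (2.2), and write $\varphi(Z)=\sum_{e\in Z}\varphi_e$. Free set-ups always have $\varphi_e=0$.

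Interrupt the run at the first moment at which $\varphi(X_i^\circ)=1$ for some $i$, or at its end if there is no such moment. From now on $\varphi$ denotes the vector at the interruption, and $B_0$ the dual value at that moment.

Evaluating the inequalities used so far at $\pi_Y$ gives $B_0\leqslant\varphi(Y)+\varepsilon$, by (2.3). We take expectations and use (4.2):

$$B_0\leqslant\sum_i\lambda_i\varphi(X_i^\circ)+\varepsilon\leqslant\lambda+\varepsilon. \tag{4.3}$$

Suppose first that no $\varphi(X_i^\circ)$ reaches 1. Then $B=B_0$. The empty set is not sufficient, so the routes of an optimal plan contain an inadmissible arc or a priced set-up. Hence $z^*\geqslant2$.

Otherwise, let $X$ be a set $X_i$ with $\varphi(X^\circ)=1$. Define new set-up costs by

$$f_e=\min\{2,\varphi_e+\varepsilon\}\quad\text{for }e\in X,\qquad f_e=f_e^0\quad\text{for }e\notin X.$$

If $f_e\neq f_e^0$, then $\varphi_e<f_e<f_e^0$. Such a set-up has positive slack under both cost vectors until the interruption, and it limits no multiplier before then. By induction on the iterations, the run for $f$ coincides with the run for $f^0$ up to the interruption.

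At that moment every set-up made by $\pi_X$ has slack at most $\varepsilon$ under $f$. Evaluate all later increases of the multipliers at $\pi_X$. By (2.2), (2.3) and the nonnegativity of the functions $g^k$, they add at most $\varepsilon|X|+\varepsilon$ to the dual value.

On the other hand, $z^*\geqslant1$. Indeed, a system of routes that uses an inadmissible arc, or a priced set-up outside $X$, costs at least 2. Any other system of routes contains $X^\circ$, and so costs at least $\varphi(X^\circ)=1$.

In both cases (4.3) gives an instance with $z^*\geqslant1$ and $B\leqslant\lambda+(Ln+2)\varepsilon$. Since $\varepsilon$ is arbitrary, the lemma follows. $\square$

We now need a graded network in which the count of Lemma 3.2 is attained and no other inequality offers a way around it. The network will have three parts.

- Part I contains $K$ priced set-ups. Any one of them serves all demands of Part II except the last.
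- Part II contains many alternative ways of serving all the remaining demands. Its own demands can force all these alternatives to be used.
- Part III contains demands that can force all $K$ set-ups of Part I to be used.

Let $L\geqslant2$ and let $G\geqslant3$ be an integer. Unless specified otherwise, set-ups are free, and arcs and periods have grade 0. The first period has only these default set-ups. It provides every period of grade 0 with an admissible route without priced set-ups, so periods of grade 0 can be ignored. It is followed by these periods:

- Part I: for $k=L,L-1,\ldots,1$, the periods $\langle k,1\rangle,\ldots,\langle k,k\rangle$.
- Part II: for $j=2,\ldots,G$, two periods $j'$ and $j''$.
- Part III: the periods $\overline L,\overline{L-1},\ldots,\overline 1$.

Table 1 gives their data, with the grades of the set-ups in parentheses. The priced set-up of period $\langle k,m\rangle$ is denoted by $s_{km}$.

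**Table 1.** The network of Section 4

| Period | Priced set-ups | Free set-ups of positive grade | Grade of period |
|---|---|---|---|
| $\langle k,m\rangle$ | echelon $m$ ($G$) | all other echelons ($G-1$) | 0 |
| $j'$ | echelon 1 ($G$), echelon 2 ($j$) | none | 0 |
| $j''$ | echelon 1 ($j$), echelons $2,\ldots,L$ ($G$) | none | $j$ |
| $\overline k$ | none | echelons $k+1,\ldots,L$ ($G$) | $G$ if $k\geqslant2$; 1 if $k=1$ |

The inventory arcs of positive grade are the following.

(a) For $m<k$, the arc of echelon $m$ from $\langle k,m\rangle$ to $\langle k,m+1\rangle$ has grade $G$.

(b) For $2\leqslant k<L$, the arcs of echelon $k$ from $\langle k,k\rangle$ to $\overline k$ have grade $G$. So do the arcs of echelon $L$ from the first period to $\overline L$.

(c) The arcs of echelon 1 from $\langle1,1\rangle$ to $\overline1$ have grade 1, except that each arc from $j'$ to $j''$ has grade $G$.

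We call the arcs of echelon $k$ in (b) or (c) *line $k$*. From any node of line $k$, period $\overline k$ can be served by following the line to its end and then taking free set-ups.

**Lemma 4.2.** *The set $X_1=\{s_{km}\mid 1\leqslant m\leqslant k\leqslant L\}$ is sufficient, and all its $K$ elements are essential.*

**Proof.** The set-ups $s_{k1},\ldots,s_{kk}$ and the arcs (a) between them form a path $Q_k$ of grade $G$ from $r$ to line $k$. It serves period $\overline k$. The path $Q_L$ and line $L$ also serve Part II. So $X_1$ is sufficient.

Consider a path of grade $G$ from $r$ whose priced set-ups lie in $X_1$. Its first arc is $s_{k1}$ for some $k$. If $k=1$, it cannot be continued. If $k\geqslant2$, it has no further choice, for the following reasons.

- The free set-ups of Part I have grade $G-1$.
- For $m<k$, the inventory arc of echelon $m$ leaving $\langle k,m+1\rangle$ has grade 0.
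- The set-ups of Part II are not in $X_1$ or have grade 0.
- In Part III, the set-ups of echelon $k+1$ before $\overline k$ have grade 0.

The path thus follows $Q_k$ and line $k$, and the only period of Part III that it can serve is $\overline k$. Hence all of $s_{k1},\ldots,s_{kk}$ are essential for $k\geqslant2$.

Finally, lines $2,\ldots,L$ end before $\overline1$, so an admissible route for $\overline1$ uses line 1. With priced set-ups from $X_1$, it can enter that line only by $s_{11}$. $\square$

Let $X_2$ consist of all priced set-ups of the periods $j''$. Let $X_3$ consist of all priced set-ups of the periods $j'$, together with those of echelons $3,\ldots,L$ in the periods $j''$.

**Lemma 4.3.** *The empty set is not sufficient, whereas $X_2$ and $X_3$ are. All elements of $X_2$ are essential, and so are the set-ups of echelon 1 in $X_3$.*

**Proof.** Each of the two sets provides, for every $j$, a path of grade $j$ from $r$ to $(L,j'')$. The path for $j=G$ meets all lines, and therefore also serves Part III. So both sets are sufficient.

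Let $U$ consist of $r$ and the nodes $(l,\langle k,m\rangle)$ with $l<m$. No inventory arc of positive grade starts in $U$. The only arcs of positive grade that leave $U$ are the set-ups $s_{km}$ and the set-ups of echelon 1 in Part II. All of these are priced, so the empty set is not sufficient. Moreover, an admissible route for $j''$ that avoids $X_1$ starts in Part II.

With set-ups from $X_2$, such a route starts with $[1,i'']$ for some $i\leqslant j$. This arc has grade $i$, so $i=j$. The route then uses all set-ups of period $j''$.

With set-ups from $X_3$, it starts with $[1,i']$ for some $i\leqslant j$. It cannot stay in echelon 1 beyond $i''$, because the next inventory arc has grade $1<j$. Since $[2,i'']\notin X_3$, it uses $[2,i']$, which has grade $i$. Again $i=j$. $\square$

**Lemma 4.4.** *For every $s\in X_1$ and every $j\in\{2,\ldots,G\}$, the set*

$$Y(s,j)=\big\{s,\ [1,j'],\ [2,j''],\ldots,[L,j'']\big\}$$

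*is sufficient.*

**Proof.** Together with the free set-ups of its period, $s$ forms a path of grade $G-1$ from $r$ to line $L$. This serves every period $i''$ with $i<G$. The other set-ups of $Y(s,j)$, with the inventory arc from $(1,j')$ to $(1,j'')$, form a path of grade $G$ that meets all lines. This serves $G''$ and Part III. $\square$

Choose $s$ and $j$ uniformly at random. Each element of $X_1$ then lies in $Y(s,j)$ with probability $1/K$. Every other set-up that can occur in $Y(s,j)$ does so with probability $1/(G-1)$, and it is essential in $X_2$ or $X_3$. Thus (4.2) holds with $\lambda_1=1/K$ and $\lambda_2=\lambda_3=1/(G-1)$. By Lemma 4.1, every guarantee is at least

$$\Big(\frac1K+\frac2{G-1}\Big)^{-1}. \tag{4.4}$$

Letting $G$ tend to infinity, and recalling Theorem 3.1, we arrive at the main result. For $L=1$ the lower bound is trivial.

**Theorem 4.1.** *For every $L\geqslant1$, the smallest guarantee of a dual greedy algorithm on the instances with $L$ echelons and nonnegative costs is exactly $L(L+1)/2$.* $\square$

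Short horizons already give the right order of growth. For $G=K+1$ the network has $n=3K+L+1$ periods, and (4.4) equals $K/3\geqslant(n-1)/12$. If the number of echelons is not fixed, the loss can therefore be linear in the number of periods.

## 5. Instances without inventory costs

The network of Section 4 depends on expensive inventory arcs. In the formulation used by Van Hoesel et al. (1991), the inventory costs have been moved into the production costs. This changes the objective by a constant, and it changes which slacks must be nonincreasing. We therefore give a second network, in which all inventory arcs have grade $\infty$. Eliminating the inventory variables leaves the objective of these instances unchanged.

Let $L\geqslant2$, $M\geqslant2$ and $G=(L+1)M$. The defaults for set-ups and periods are as in Section 4, and again the first period has only default set-ups.

Next come $L$ *initial periods*. In the $p$-th of them:

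- the set-up $u_p$ of echelon 1 is priced and has grade $(p+1)M-1$;
- the set-ups of echelons $2,\ldots,L+1-p$ are free and have grade $G$;
- the remaining set-ups are free and have grade $M-1$.

These are followed by *stages* $i=1,\ldots,L$. In all periods of stage $i$, the set-ups of echelons $1,\ldots,i-1$ are free and have grade $G$. The stage consists of the following periods, in this order.

(a) One *opening period*. Its set-ups of echelons $i+1,\ldots,L$ are priced and have grade $iM$. For $i\geqslant2$, its set-up $v_i$ of echelon $i$ is priced and has grade $G$. We put $v_1=u_L$.

(b) *Test periods* $t_{i1},\ldots,t_{iM}$. Period $t_{ij}$ has grade $(i-1)M+j$, and its set-up of echelon $i$ is priced and has the same grade. Its set-ups of echelons $i+1,\ldots,L$ are priced and have grade $G$. They form the set $C_{ij}$.

(c) $L-i$ *closing periods*. Each has one priced set-up, of grade $G$. These lie in echelons $L,L-1,\ldots,i+1$, in this order.

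Only the test periods have positive grade. We use three sets:

- $X_1$ consists of $u_1,\ldots,u_L$ and the priced set-ups of the closing periods;
- $X_2$ consists of $v_1$ and the priced set-ups of the opening periods;
- $X_3$ consists of the priced set-ups of the test periods.

**Lemma 5.1.** *The empty set is not sufficient, whereas $X_1$, $X_2$ and $X_3$ are. Moreover, $u_i\in X_1^\circ$, $v_i\in X_2^\circ$ and $C_{ij}\subseteq X_3^\circ$ for all $i$ and $j$.*

**Proof.** *The set $X_1$.* A route that starts with $u_i$ can reach echelon $L+1-i$ in the same period by set-ups of grade $G$. It can advance one echelon in the closing periods of each of the stages $1,\ldots,i-1$. It then serves all test periods of stage $i$. So $X_1$ is sufficient.

Suppose that an admissible route for $t_{iM}$ has its priced set-ups in $X_1\setminus\{u_i\}$. The grade of $t_{iM}$ is $iM$, so the route starts with some $u_p$, $p>i$, or with a free set-up in one of the stages. Until it starts we regard it as being in echelon 0. At the beginning of stage 1 it is in an echelon numbered at most $L-i$.

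We claim that, before the closing periods of stage $k\leqslant i$, it has not passed echelon $L-i+k-1$. The admissible free set-ups of stage $k$ do not lead beyond echelon $k-1\leqslant L-i+k-1$. The route can use at most one priced set-up in the closing periods of a stage, because their echelons decrease with time. The claim follows by induction. For $k=i$ it says that the route does not reach echelon $L$ in time, a contradiction.

*The set $X_2$.* Stage $i$ is served by free set-ups, $v_i$, and the set-ups of grade $iM$ in its opening period. So $X_2$ is sufficient.

An admissible route for $t_{iM}$ with priced set-ups in $X_2$ starts no earlier than the last initial period. From that period until $t_{iM}$, the only set-up of echelon $i$ that has grade at least $iM$, and is free or in $X_2$, is $v_i$. Hence $v_i$ is essential.

*The set $X_3$.* Every test period is served by its own set-ups, so $X_3$ is sufficient.

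An admissible route for $t_{ij}$ with priced set-ups in $X_3$ starts in one of the stages. The free set-ups of positive grade in stage $k$ lie in echelons smaller than $k$. So the route contains a priced set-up, which also shows that the empty set is not sufficient. The first priced set-up on the route is the set-up of echelon $k$ in some test period $t_{kh}$, and it has the grade of that period. The grades of the test periods increase with time, so $t_{kh}=t_{ij}$. The route therefore contains $C_{ij}$. $\square$

**Lemma 5.2.** *For $j=1,\ldots,M$, the following sets are sufficient:*

$$Y_{1j}=\{v_1\}\cup C_{1j},\qquad Y_{ij}=\{u_{i-1},v_i\}\cup C_{1j}\cup C_{ij},\quad i=2,\ldots,L.$$

**Proof.** Let $u$ be the set-up of the initial periods that belongs to the set. The test periods before $t_{1j}$ have grade at most $M-1$. They are served by $u$ and the free set-ups of its period.

The set-up $u$ and the set $C_{1j}$ give a path to $(L,t_{1j})$ whose grade is that of $u$. For $i=1$ this grade is $G-1\geqslant LM$, so all remaining test periods are served. For $i\geqslant2$ it is $iM-1$, which suffices for the remaining test periods before $t_{ij}$. In that case $v_i$, the free set-ups preceding it in its period, and $C_{ij}$ give a path of grade $G$ that serves $t_{ij}$ and all later periods. $\square$

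Choose $j$ uniformly. Independently, choose $i=1$ with probability $2/(L+1)$, and each other value of $i$ with probability $1/(L+1)$.

Each of $u_1,\ldots,u_{L-1},v_2,\ldots,v_L$ then lies in $Y_{ij}$ with probability $1/(L+1)$. The set-up $u_L=v_1$ has twice this probability, but it is essential in both $X_1$ and $X_2$. Every other set-up that can occur has probability at most $1/M$ and is essential in $X_3$. Thus (4.2) holds with $\lambda_1=\lambda_2=1/(L+1)$ and $\lambda_3=1/M$. We apply Lemma 4.1 and let $M$ tend to infinity.

**Theorem 5.1.** *On the instances with $L$ echelons, nonnegative costs and no inventory costs, every guarantee of a dual greedy algorithm is at least $(L+1)/2$, and guarantee $L$ is attained by Algorithm 1.* $\square$

**Corollary.** *For $L\geqslant2$, no dual greedy algorithm finds a dual solution of value $z^*$ for all nonnegative costs. This holds whichever covering inequalities it uses, and whether or not the inventory variables are first eliminated.* $\square$

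## 6. Concluding remarks

For uncapacitated echelons in series with nonnegative costs, we have found the best guarantee of a dual greedy algorithm to be $L(L+1)/2$. The problem is polynomially solvable and the algorithms may use all covering inequalities. The loss is therefore caused by the way in which the dual solution is built. A constructive completeness proof for two or more echelons must give up one of the features of the algorithm of Van Hoesel et al. (1991). For instance, it could allow slacks to increase, or use the sizes of the set-up costs to select its inequalities.

The lower bounds concern a single deterministic run. They use time-dependent set-up costs, and demands and unit costs of widely different magnitudes. They do not apply to the stationary setting of Levi et al. (2006), and we do not know how much can be gained by randomizing or by taking the best of several runs. For instances without inventory costs, the exact guarantee between $(L+1)/2$ and $L$ remains open.
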